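# A Short Proof of the Oracle Inequality for Aggregation of Spectral Density Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang and Politis gave a sharp oracle inequality for linear aggregation of lag window spectral density estimators under $m$-dependence. We prove it using only orthogonality and the Cauchy–Schwarz inequality. The proof holds at every sample size and removes the bandwidth from the remainder term. We also show that their extensions to mixing series can fail with four moments, and we prove these extensions with eight.

*Keywords:* Aggregation, Oracle inequality, Spectral analysis, $m$-dependence

## Introduction

Let $X_1,\dots,X_n$ be observations of a real stationary series with mean zero, autocovariance $\gamma$ and spectral density

$$p(\lambda)=\frac1{2\pi}\sum_{k=-\infty}^{\infty}\gamma(k)e^{ik\lambda}.$$

The risk of an estimator $\hat p$ is $R_n(\hat p,p)=E\|\hat p-p\|^2$, where $\|\cdot\|$ is the norm of $L_2[-\pi,\pi]$.

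Chang and Politis (2014) compute lag window estimators $p_1,\dots,p_J$ from one part of the data, and combine them into an aggregate $\hat p$ using $n_v$ later observations. Let $b$ be the largest bandwidth and $M$ the dimension of the span of the $p_j$. Their main result, Theorem 1.1, states that for an $m$-dependent series with a finite fourth moment, and for $b/n\to0$,

$$R_n(\hat p,p)\le \min_{c\in\mathbb R^J}\Big\|\sum_{j=1}^Jc_jp_j-p\Big\|^2+\frac{b\,p^2(0)M}{\pi n_v}+o(bM/n_v).\tag{1}$$

The $p_j$ are random, so (1) is to be read conditionally on them or with an expectation on the right. We cover both readings. As their proof requires, we take $b\to\infty$ and understand $m$-dependence as independence of blocks, although their wording mentions only pairs. Without either convention, (1) is false (Examples 2.1 and 2.2).

We prove (1) with its last two terms replaced by

$$\frac{9m^2\,EX_1^4}{2\pi}\cdot\frac{M}{n_v},$$

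whose order is smaller by a factor of $b$.

The Pythagorean reduction to the errors of $M$ coefficients comes from Rigollet and Tsybakov (2007), who obtained a remainder of order $M/n$ for probability densities. Chang and Politis regard each coefficient as a spectral estimator at frequency zero. They normalize and interpolate its weights to form a window, and then invoke the asymptotic variance formula of Parzen (1957). That formula rests on a fourth-order cumulant expansion, and it concerns a fixed window, whereas these windows change with $n$ and with the data. Another route would be the general variance inequality for quadratic forms of Yaskov (2015, Theorem 2.2), which implies our bound (8) up to a constant. Its proof needs a fourth moment inequality for linear forms and separate estimates for the orderings of four indices. For Gaussian series, Comte (2001) studied projections of the periodogram, and Butucea et al. (2016) studied aggregation under Kullback–Leibler loss.

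Our proof needs no variance formula, cumulants or limits. We sort the centered products $X_sX_t-\gamma(t-s)$, $s\le t$, by the residues of $s$ and $t$ modulo $2m$, and observe that the products in each class are orthogonal. Sorting an $m$-dependent sum by residues is a classical device (Hoeffding, 1963), and covariance bounds of the kind behind our orthogonality appear in Yaskov (2015, eq. (8)). Our contribution is the observation that sorting both indices finishes the proof at once.

Section 1 recalls the estimator, gives the proof, and then treats mixing series. Section 2 shows that the assumptions are needed, and Section 3 concludes.

## 1. Theoretical Results

### 1.1. Aggregation Procedure

The procedure is that of Chang and Politis. The first $n_t$ observations form the training set $\mathcal T$, the next $n_b$ form an unused buffer, and the last $n_v$ form the validation set. Write $N=n_v$, and from now on shift the time index so that the validation set is $X_1,\dots,X_N$. Its sample autocovariance is

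$$\hat\gamma_2(k)=\frac1N\sum_{s=1}^{N-|k|}X_sX_{s+|k|},$$

and $\hat\gamma_1$ is defined in the same way from $\mathcal T$. Lag windows $w_j$ and bandwidths $b_j$, with $b=\max_jb_j$, give the candidates

$$p_j(\lambda)=\frac1{2\pi}\sum_{|k|\le b_j}w_j(k/b_j)\,\hat\gamma_1(k)\,e^{ik\lambda},\qquad j=1,\dots,J.$$

Using $\mathcal T$ alone, choose an orthonormal basis $\phi_1,\dots,\phi_M$ of their real linear span $\mathcal L$. Then

$$\phi_j(\lambda)=\sum_{|k|\le b}a_{j,k}\frac{e^{ik\lambda}}{\sqrt{2\pi}},\qquad a_{j,k}\in\mathbb R,\qquad \sum_{|k|\le b}a_{j,k}^2=1.\tag{2}$$

The aggregate is

$$\hat p=\sum_{j=1}^M\hat K_j\phi_j,\qquad \hat K_j=\frac1{\sqrt{2\pi}}\sum_{|k|\le b}a_{j,k}\hat\gamma_2(k).\tag{3}$$

### 1.2. Performance Bounds

The series is $m$-dependent, for an integer $m\ge1$, if $(X_s)_{s\le t}$ is independent of $(X_s)_{s\ge t+m}$ for every $t$. The procedure presupposes a buffer that makes the training and validation sets independent, which $n_b\ge m-1$ ensures. The remark after the proof removes this condition.

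**Theorem 1.1.** *Suppose that the series is $m$-dependent, $\mu:=EX_1^4<\infty$, and $n_b\ge m-1$. Then, for all sample sizes and bandwidths,*

$$E\big[\|\hat p-p\|^2\,\big|\,\mathcal T\big]\le\min_{c\in\mathbb R^J}\Big\|\sum_{j=1}^Jc_jp_j-p\Big\|^2+\frac{9m^2\mu}{2\pi}\cdot\frac M{n_v}.\tag{4}$$

*When $b\to\infty$ the last term is $o(bM/n_v)$, so (1) holds.*

**Proof:** The coefficient $K_j^*=\langle p,\phi_j\rangle$ is given by (3) with $\gamma$ in place of $\hat\gamma_2$. By Pythagoras,

$$\|\hat p-p\|^2=\min_{f\in\mathcal L}\|f-p\|^2+\sum_{j=1}^M(\hat K_j-K_j^*)^2.\tag{5}$$

Condition on $\mathcal T$. This fixes the $a_{j,k}$ and leaves the law of the validation set unchanged.

Fix $j$. Put $d_0=a_{j,0}$, $d_k=a_{j,k}+a_{j,-k}$ for $1\le k\le b$, and $d_k=0$ for $k>b$. Then $\sum_kd_k^2\le2$ by (2). For $s\le t$ put $Z_{s,t}=X_sX_t-\gamma(t-s)$, so that $EZ_{s,t}=0$ and $EZ_{s,t}^2\le\mu$. The validation set contains $N-\min(k,N)$ pairs at lag $k$, so

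$$\sqrt{2\pi}\,N(\hat K_j-K_j^*)=\underbrace{\sum_{1\le s\le t\le N}d_{t-s}Z_{s,t}}_{S}\;-\;\underbrace{\sum_{k\ge1}\min(k,N)\,d_k\gamma(k)}_{B}.\tag{6}$$

We claim that

$$E[Z_{s,t}Z_{u,v}]=0\quad\text{if }|t-v|\ge2m\text{ or }|s-u|\ge2m.\tag{7}$$

By exchanging the pairs and reversing time if necessary, we may assume $t\ge v+2m$.

- If $s\ge v+m$, then $Z_{s,t}$ and $Z_{u,v}$ are independent and centered.
- Otherwise $s,u,v\le t-m$. Then $\gamma(t-s)=0$, and $Z_{s,t}Z_{u,v}=X_t\cdot X_sZ_{u,v}$, where $X_t$ is centered and independent of $X_sZ_{u,v}$.

This proves (7).

Split $S$ into $4m^2$ sums according to the residues of $s$ and $t$ modulo $2m$. By (7), the terms within each sum are orthogonal. Cauchy–Schwarz across the $4m^2$ sums therefore gives

$$ES^2\le4m^2\sum_{1\le s\le t\le N}d_{t-s}^2\,EZ_{s,t}^2\le8m^2\mu N.\tag{8}$$

For $B$, note that $\min(k,N)^2\le kN$, that $\gamma(k)^2\le\mu$, and that $\gamma(k)=0$ for $k\ge m$. Cauchy–Schwarz gives

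$$B^2\le2N\sum_{k=1}^{b}k\,\gamma(k)^2\le m^2\mu N.\tag{9}$$

Since $ES=0$ and $B$ is constant,

$$E(\hat K_j-K_j^*)^2=\frac{ES^2+B^2}{2\pi N^2}\le\frac{9m^2\mu}{2\pi N}.$$

Summing over $j$ in (5) proves (4). $\square$

This completes the proof of the main theorem. The rest of the paper concerns its assumptions. Write

$$\Delta=R_n(\hat p,p)-E\min_{f\in\mathcal L}\|f-p\|^2=E\sum_{j=1}^M(\hat K_j-K_j^*)^2$$

for the excess risk. Let $\bar M\ge1$ be a nonrandom upper bound for $M$. One may always take $J$, or $M$ itself when it is nonrandom.

**Remark.** The buffer affects only the constant. For any $n_b\ge0$, write $S=S'+S''$, where $S''$ collects the terms with $s<m$. The observations in $S'$ are independent of $\mathcal T$, so $E[(S'-B)^2\mid\mathcal T]\le9m^2\mu N$ as before. By Cauchy–Schwarz,

$$(S'')^2\le2m\sum_{1\le s<m}\ \sum_{t=s}^NZ_{s,t}^2.$$

The right side does not depend on $j$ and has mean at most $2m^2\mu N$. Using $(x+y)^2\le2x^2+2y^2$, we get $\Delta\le11m^2\mu\bar M/(\pi n_v)$.

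We now turn to mixing series. For $k\ge0$, let $\alpha(k)$ be the supremum of $|P(F\cap F')-P(F)P(F')|$ over $F\in\sigma(X_t:t\le0)$ and $F'\in\sigma(X_t:t\ge k)$. Theorems 1.2 and 1.3 of Chang and Politis assert (1), assuming four moments, in the following two cases:

- (a) $\alpha(k)\le c^{-k}$ for $k\ge n_b$, where $c>1$ and $n_b\ge(2+\epsilon)\log_cn$. (The minus sign in the exponent is missing in their statement.)
- (b) $\alpha(k)=O(k^{-c})$, where $c>2$ and $n_b\ge n^{2/c+\epsilon}$.

Here $\epsilon>0$. Example 2.3 shows that four moments suffice in neither case. With eight moments, the next theorem covers both.

**Theorem 1.2.** *Suppose that $EX_1^8<\infty$, $\sum_k\alpha(k)^{1/2}<\infty$, and $\alpha(n_b)=O(n^{-2-\delta})$ for some $\delta>0$. If $b\to\infty$, then $\Delta=o(b\bar M/n_v)$.*

**Proof:** We use the inequality of Davydov (1968): if $Y$ is a function of $(X_s)_{s\le t}$, $Y'$ is a function of $(X_s)_{s\ge t+h}$, and $1/q+1/q'<1$, then

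$$|\operatorname{Cov}(Y,Y')|\le12\,\alpha(h)^{1-1/q-1/q'}\,(E|Y|^q)^{1/q}\,(E|Y'|^{q'})^{1/q'}.\tag{10}$$

Below, $C$ denotes constants that do not depend on the sample sizes, bandwidths or weights.

First take the $a_{j,k}$ in (6) to be nonrandom. For two pairs $(s,t)$ and $(u,v)$, let $r=\max(|s-u|,|t-v|)$ and $h=\lfloor r/2\rfloor$. As in the proof of (7), assume $t\ge v+2h$. If $s\ge v+h$, apply (10) to $Z_{u,v}$ and $Z_{s,t}$ with exponents $(4,4)$. Otherwise $s,u,v\le t-h$, and we apply it to $E[Z_{s,t}Z_{u,v}]=\operatorname{Cov}(X_sZ_{u,v},X_t)$ with exponents $(8/3,8)$. In both cases,

$$|E[Z_{s,t}Z_{u,v}]|\le C\alpha(\lfloor r/2\rfloor)^{1/2}.$$

For given $(s,t)$ and $r$, there are at most $4\min(2r+1,b+1)$ such pairs $(u,v)$ with $0\le v-u\le b$. Expanding $S^2$ and using $2|d_kd_l|\le d_k^2+d_l^2$, we obtain

$$ES^2\le CN\sum_{r\ge0}\min(2r+1,b+1)\,\alpha(\lfloor r/2\rfloor)^{1/2}=o(bN)$$

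by dominated convergence. Also $|\gamma(k)|\le C\alpha(k)^{1/2}$ by (10), so the first inequality in (9) gives $B^2=o(bN)$. Writing $D=(\hat\gamma_2(k)-\gamma(k))_{|k|\le b}$, we have shown that

$$a^\top E[DD^\top]\,a=o(b/N)\quad\text{uniformly over unit vectors }a\in\mathbb R^{2b+1}.\tag{11}$$

Now let $a_j=(a_{j,k})_{|k|\le b}$ be the actual random vectors, and put $A=\sum_ja_ja_j^\top$ and $H=DD^\top$. With the Frobenius inner product and norm, $2\pi\Delta=E\langle A,H\rangle$ and $|A|=\sqrt M$. Moreover $|H|=\sum_kD_k^2$, so $(E|H|^2)^{1/2}\le Cb$ by Minkowski's inequality. By (11), $\langle EA,EH\rangle=o(b\bar M/N)$.

It remains to compare $E\langle A,H\rangle$ with $\langle EA,EH\rangle$. Inequalities of this type are due to Dehling and Philipp (1982), and we derive the one we need. Let $G$ be a matrix of independent standard normal variables, independent of the data. Then

$$E\langle A,H\rangle-\langle EA,EH\rangle=E\operatorname{Cov}\big(\langle G,A\rangle,\langle G,H\rangle\,\big|\,G\big).$$

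Apply (10) given $G$, with exponents $(q,2)$ and $q>2$. Then average over $G$ using the Cauchy–Schwarz and Jensen inequalities. The absolute value of the difference is at most

$$12\,\alpha(n_b)^{1/2-1/q}\big(E|\langle G,A\rangle|^q\big)^{1/q}\big(E\langle G,H\rangle^2\big)^{1/2}\le C_q\,\alpha(n_b)^{1/2-1/q}\,\bar M^{1/2}\,b,$$

because, given the data, the two inner products are centered normal with variances $|A|^2$ and $|H|^2$. Choose $q$ so that $(2+\delta)(1/2-1/q)>1$. The last bound is then $o(b\bar M/N)$. $\square$

## 2. Counterexamples

Throughout this section $n_t=n_b=n_v=N\ge2$, and the candidates use the Bartlett window $w(x)=\max(1-|x|,0)$. The sum in (5) does not depend on the choice of basis. Taking $\phi_1=1/\sqrt{2\pi}$ or $\phi_1=\cos\lambda/\sqrt\pi$ therefore gives

$$\Delta\ge\frac1{2\pi}E\big(\hat\gamma_2(0)-\gamma(0)\big)^2\quad\text{if }1\in\mathcal L\text{ a.s.},\tag{12}$$

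$$\Delta\ge\frac1{\pi}E\big(\hat\gamma_2(1)-\gamma(1)\big)^2\quad\text{if }\cos\lambda\in\mathcal L\text{ a.s.}\tag{13}$$

In each example the candidate of bandwidth 1 is almost surely a nonzero constant, so (12) applies.

**Example 2.1 (the bandwidth must diverge).** Let $X_t=\varepsilon_t-\varepsilon_{t-1}$, where the $\varepsilon_t$ are independent standard normal variables, and use bandwidths $1$ and $b$. The series is 2-dependent and $p(0)=0$, so (1) asserts $\Delta=o(b/N)$. But

$$\operatorname{Var}\hat\gamma_2(0)=\frac2{N^2}\sum_{s,t=1}^N\gamma(t-s)^2\ge\frac8N,$$

so $\Delta\ge4/(\pi N)$. Thus (1) fails along any subsequence on which $b$ is bounded.

**Example 2.2 (independence of pairs is not enough).** Let $X_t=\sqrt2\cos(U+tV)$, where $U$ and $V$ are independent and uniform on $[0,2\pi)$. The series is bounded, centered and strictly stationary. For $s\ne t$, the pair $(U+sV,U+tV)$ modulo $2\pi$ is uniform on the torus, so $X_s$ and $X_t$ are independent.

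Use bandwidths $1$, $2$ and $b=\lceil N^{1/3}\rceil$. Since $\hat\gamma_1(1)$ is a nonzero trigonometric polynomial in $(U,V)$, it is almost surely nonzero, and hence $\cos\lambda\in\mathcal L$. Also $\gamma(1)=0$ and $E[\hat\gamma_2(1)\mid V]=(1-1/N)\cos V$. By (13) and Jensen's inequality, $\Delta\ge(1-1/N)^2/(2\pi)$, whereas (1) would give $\Delta\to0$.

**Example 2.3 (four moments are not enough under mixing).** It is known that fast mixing cannot replace moment conditions in the central limit theorem (Herrndorf, 1983). A similar obstruction affects $X_t^2$ here.

Let $(\xi_t)$ and $(\varepsilon_t)$, $t\in\mathbb Z$, be independent sequences of independent fair signs. Let $L_t$ be the length of the maximal run of equal $\xi$'s containing $t$. A given interval of length $\ell$ is a maximal run with probability $2^{-\ell-1}$, so $P(L_t=\ell)=\ell2^{-\ell-1}$. Put

$$X_t=\varepsilon_t\big(2^{L_t}L_t^{-5/2}\big)^{1/4}.$$

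This is a strictly stationary white noise with $EX_t^4=\frac12\sum_\ell\ell^{-3/2}<\infty$.

To bound $\alpha(k)$ for $k\ge1$, let $h=\lfloor(k-1)/2\rfloor$. Unless $\xi_0=\dots=\xi_h$, the past $(X_t)_{t\le0}$ is determined by the signs with index at most $h$. Unless $\xi_{k-h}=\dots=\xi_k$, the future $(X_t)_{t\ge k}$ is determined by the signs with index at least $k-h$. These two families of signs are independent, and each exceptional event has probability $2^{-h}$. Hence $\alpha(k)=O(2^{-k/2})$, and both (a) and (b) hold for large $N$ with suitable constants.

For $\ell\ge2N$, the validation set lies within a maximal run of length $\ell$ with probability $(\ell-N+1)2^{-\ell-1}\ge\ell2^{-\ell-2}$. On this event $\hat\gamma_2(0)=(2^\ell\ell^{-5/2})^{1/2}$, which exceeds $2\gamma(0)$ once $N$ is large. With bandwidths $1$ and $b=\lceil N^{1/3}\rceil$, (12) gives

$$\Delta\ge\frac1{2\pi}\sum_{\ell\ge2N}\ell\,2^{-\ell-2}\cdot\frac{2^\ell\ell^{-5/2}}4\ge\frac1{16\pi\sqrt{2N}}.$$

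This contradicts (1), which would give $\Delta=O(N^{-2/3})$.

## 3. Conclusions

The oracle inequality of Chang and Politis follows from one elementary fact: the centered products of a mean zero $m$-dependent series split into $4m^2$ orthogonal families. The resulting remainder is explicit and of order $M/n_v$, the same order as in linear aggregation of probability densities. It does not depend on the windows or their bandwidths. Under the mixing rates considered by Chang and Politis, their inequality can fail with four moments and holds with eight.
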